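# One Gaussian process for all test points: Near-optimal uncertainty bounds for kernel regression under convex noise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahr, Scampicchio, Köhler and Zeilinger showed that the optimal worst-case bound in kernel regression is an infimum of Gaussian process (GP) confidence bounds, provided that the noise lies in an intersection of centered ellipsoids. Their parameters must be re-optimized for every test point and direction, and we show that every fixed choice can be arbitrarily conservative. We enlarge their family of bounds and extend their theorem to arbitrary closed convex noise sets. One member of the new family, found by a convex program, is optimal up to a factor $d+3$ at all test points and in all directions, where $d$ is an effective dimension. This factor is sharp up to the additive constant. Twice this factor is achieved with a greedily selected set of constraints, whose size depends on the kernel and on feasibility margins rather than on the number $N$ of measurements. For the squared-exponential kernel and uniform noise, the resulting tube shrinks like $1/N$ up to logarithmic factors, whereas every tube in the earlier family has width at least of order $1/\sqrt N$.

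## I. Introduction

Safe learning-based control needs error bounds that hold under biased or correlated disturbances and are cheap to evaluate at many inputs. For functions of bounded norm in a reproducing kernel Hilbert space (RKHS), two kinds of deterministic bounds are available. Closed-form bounds [4]–[6] are cheap but may be far from optimal. Optimal bounds [1]–[3] require one optimization per query. The most general of these, [1, Theorem 1], connects the two kinds. It gives a family of valid GP bounds, indexed by noise parameters $\sigma$, that is invex in $\sigma$ and whose pointwise infimum is optimal. It does not say how good a *single* GP can be over the whole domain, nor how many iterations or data points are needed.

This paper answers both questions. We state a theorem that contains [1, Theorem 1], admits any closed convex noise set, and provides one GP that is near-optimal everywhere. We complement it with a matching lower bound and a greedy algorithm with an iteration bound (Section III). We then relate the results to earlier work (Section IV) and show that they improve the contraction rate of the uncertainty tube (Section V). Proofs are collected in the Appendix.

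*Notation.* Unmarked norms and inner products are those of the RKHS, and $^*$ denotes the adjoint. For a positive-semidefinite matrix or operator $Q$, we write $\|u\|_Q^2\doteq\langle u,Qu\rangle$. The Frobenius norm is $\|\cdot\|_F$.

## II. Problem setting

Let $\mathcal H_k$ be the RKHS of a positive-semidefinite kernel $k:\mathbb R^{n_x}\times\mathbb R^{n_x}\to\mathbb R^{n_f\times n_f}$. The unknown function $f^{\rm tr}\in\mathcal H_k$ is observed through
$$y_i=c_i^\top f^{\rm tr}(x_i)+w^{\rm tr}_i,\qquad i=1,\dots,N.$$
Put $\psi_i\doteq k(\cdot,x_i)c_i$ and $(Af)_i\doteq\langle\psi_i,f\rangle$, so that $y=Af^{\rm tr}+w^{\rm tr}$. Let $K\doteq AA^*$ be the Gram matrix, $r$ its rank, and $k_x\doteq[\psi_1(x),\dots,\psi_N(x)]$.

**Assumption 1.** The noise $w^{\rm tr}$ lies in the interior of a known closed convex set $\mathcal W\subseteq\mathbb R^N$.

**Assumption 2.** A constant $\Gamma$ with $\|f^{\rm tr}\|<\Gamma$ is known.

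Assumption 1 covers the sets $\{w: w^\top P^w_jw\le\Gamma_{w,j}^2\ \forall j\}$ of [1]. It also covers asymmetric, one-sided and $\ell_p$-bounded noise.

Two further quantities enter the guarantees, but none of the computations.

1. The *margin* is any $\delta>0$ with $w^{\rm tr}+[-\delta,\delta]^N\subseteq\mathcal W$.
2. The *approximate dimension* $n(\varepsilon)\le r$ is the smallest dimension of a subspace of $\mathcal H_k$ that is within distance $\varepsilon$ of every $\psi_i$.

For a continuous kernel, inputs in a compact set and bounded $c_i$, compactness bounds $n(\varepsilon)$ independently of $N$.

## III. Main result

The set of consistent functions and the optimal bound in a direction $h\in\mathbb R^{n_f}$ are
$$\mathcal F\doteq\{f:\|f\|\le\Gamma,\ y-Af\in\mathcal W\},\qquad \overline f_h(x)\doteq\sup_{f\in\mathcal F}h^\top f(x).\tag{1}$$

Call $\varphi_j(w)=w^\top P_jw+2p_j^\top w-b_j$ an *admissible constraint* if $P_j\succeq0$ and $\varphi_j\le0$ on $\mathcal W$. A *parameter* $\pi$ consists of admissible constraints $\varphi_1,\dots,\varphi_M$ and arbitrary weights $\xi_0,\dots,\xi_M\ge0$. With $P\doteq\sum_jP_j$ and $p\doteq\sum_jp_j$, let
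$$\alpha\doteq(I+PK)^{-1}(Py+p),\qquad\hat w\doteq y-K\alpha .$$
Each constraint has a slack and a normal at the fitted residual $\hat w$, with index $0$ standing for the norm bound:
$$s_0\doteq\Gamma^2-\alpha^\top K\alpha,\quad v_0\doteq-\alpha,\qquad s_j\doteq-\varphi_j(\hat w),\quad v_j\doteq P_j\hat w+p_j .$$
We add the normals to the noise precision matrix, $\Pi\doteq P+\sum_{j=0}^M\xi_jv_jv_j^\top$, and define the GP mean and covariance
$$\mu_\pi(x)\doteq k_x\alpha,\qquad\Sigma_\pi(x)\doteq k(x,x)-k_x(I+\Pi K)^{-1}\Pi k_x^\top .\tag{2}$$
With $S\doteq\sum_{j=0}^Ms_j$ and $V\doteq K(I+\Pi K)^{-1}$, the scaling factor is
$$\beta_\pi\doteq\gamma+\sqrt{\gamma^2+S},\qquad\gamma\doteq\frac14\Big(S\max_{0\le j\le M}\xi_j\|v_j\|_V+\Big\|\sum_{j=0}^M\xi_js_jv_j\Big\|_V\Big).\tag{3}$$

To select a parameter, let $\mathcal U\doteq\operatorname{span}\{\psi_1,\dots,\psi_N\}\cong\mathbb R^r$, with closed unit ball $\mathbb B$. Over $g\in\mathcal U$ and symmetric positive-definite operators $B$ on $\mathcal U$, consider the convex program
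$$\begin{aligned}\min_{g,B}\quad&J(g,B)\doteq-\log(\Gamma^2-\|g\|^2)+\Gamma^{-2}\operatorname{tr}B^2-\log\det B\\ \text{s.t.}\quad&y-A(g+B\mathbb B)\subseteq\mathcal W .\end{aligned}\tag{4}$$
The *effective dimension* of its solution is $d\doteq\operatorname{tr}(I-2\Gamma^{-2}B^2)$.

**Theorem 1.** *Under Assumptions 1 and 2, define*
$$\overline f^{\,\pi}_h(x)\doteq h^\top\mu_\pi(x)+\beta_\pi\sqrt{h^\top\Sigma_\pi(x)h},$$
*and write $\overline f^{\,\varphi}_h(x)$ when $\pi$ consists of one constraint $\varphi$ and $\xi=0$.*

*i) For all $\pi$, $x$ and $h$, it holds that $h^\top f^{\rm tr}(x)\le\overline f_h(x)\le\overline f^{\,\pi}_h(x)$.*

*ii) Let $\mathcal P\ni0$ be a convex cone of admissible constraints such that every $w\notin\mathcal W$ violates one of them. Then $\overline f_h(x)=\inf_{\varphi\in\mathcal P}\overline f^{\,\varphi}_h(x)$.*

*iii) The map $\varphi\mapsto\overline f^{\,\varphi}_h(x)$ is pseudoconvex: if $\varphi'$ gives a smaller value than $\varphi$, then the derivative at $\varphi$ in the direction $\varphi'-\varphi$ is negative.*

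*iv) Problem (4) has a unique solution. It yields one parameter $\pi$ such that, simultaneously for all $x$ and $h$,*
$$h^\top\mu_\pi(x)+\frac{\beta_\pi}{\kappa}\sqrt{h^\top\Sigma_\pi(x)h}\ \le\ \overline f_h(x)\ \le\ h^\top\mu_\pi(x)+\beta_\pi\sqrt{h^\top\Sigma_\pi(x)h}\tag{5}$$
*with $\kappa=d+3$. Moreover,*
$$d\le\min\big\{r,\ 4\,n\big(\tfrac{\delta}{2\Gamma}\big)+1\big\}.\tag{6}$$

The proof is given in Appendix B. For $\xi=0$ and $\varphi(w)=\sum_j\sigma_j^{-2}(w^\top P_j^ww-\Gamma_{w,j}^2)$, we have
$$\beta_\pi^2=\Gamma^2+\sum_j\sigma_j^{-2}\Gamma_{w,j}^2-y^\top(K+P^{-1})^{-1}y,$$
and (2)–(3) reduce to the quantities $\mu_\sigma,\Sigma_\sigma,\beta_\sigma$ of [1]. Since $\sigma_j\mapsto\sigma_j^{-2}$ is a diffeomorphism of $(0,\infty)$ and the bound is continuous in $\varphi$, statements i)–iii) contain the three statements of [1, Theorem 1]. Statements ii) and iii) follow the duality viewpoint of that paper. The main additions are the weights $\xi$ and statement iv).

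By (5), the GP tube is nowhere more than $d+3$ times as wide as the optimal one. The guarantee also holds jointly over several test points.

**Corollary 1.** *Let $\pi$ be as in statement iv), $Q\doteq I+A^*\Pi A$, and $\mathcal E\doteq\{u:\|u\|_Q\le\beta_\pi\}$. For every linear map $\Lambda$ on $\mathcal H_k$,*
$$\Lambda\mu_\pi+\tfrac1{d+3}\Lambda\mathcal E\ \subseteq\ \Lambda\mathcal F\ \subseteq\ \Lambda\mu_\pi+\Lambda\mathcal E .$$

*Proof.* Appendix B establishes both inclusions for the identity map. Apply $\Lambda$. ∎

No symmetric tube centered in $\mathcal H_k$, whether of GP form or not, can guarantee an essentially smaller factor.

**Proposition 1.** *For each $r\ge1$, there is a scalar problem with point-wise bounded noise and $\operatorname{rank}K=r$ that has the following property. If $\mu\in\mathcal H_k$ and a function $b\ge0$ satisfy $h\mu+b/\kappa\le\overline f_h\le h\mu+b$ for $h=\pm1$, then $\kappa\ge r$.*

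*Proof.* Let $k(x,x')=x^\top x'$, and let $x_1,\dots,x_{r+1}\in\mathbb R^r$ be unit vectors with pairwise inner products $-1/r$. They sum to zero. Take $f^{\rm tr}=0$, $y_i=-r$, $\Gamma=r+1$ and the noise bounds $|w_i|\le r+1$. Then $\mathcal F$ is the simplex $\{\theta:x_i^\top\theta\le1\ \forall i\}$ with vertices $-rx_i$, so the optimal interval at each $x_i$ is $[-r,1]$. Since $\sum_i\mu(x_i)=0$, some $i$ has $\mu(x_i)\ge0$. At this point, $b(x_i)\ge r$ and $b(x_i)/\kappa\le1$. ∎

### Greedy selection of constraints

The constraint in (4) consists of second-order cone constraints for polyhedra and of linear matrix inequalities for intersections of ellipsoids [11, Sec. 8.4.2]. For large $N$, it can be generated incrementally. Start from $\mathcal W_0=\mathbb R^N$ and repeat for $t=0,1,\dots$:

1. Solve (4) with $\mathcal W_t$ in place of $\mathcal W$.
2. If $y-A(g+\frac12B\mathbb B)\subseteq\mathcal W$, stop.
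3. Otherwise, intersect $\mathcal W_t$ with a closed half-space (a *cut*) that contains $\mathcal W$ and omits a point of $y-A(g+\frac12B\mathbb B)$. Call the result $\mathcal W_{t+1}$.

**Theorem 2.** *Under Assumptions 1 and 2, let $\bar k\doteq\max_i\|\psi_i\|$ and, for $\eta\in(0,1]$,*
$$L(\eta)\doteq\Big(n\big(\tfrac{\eta\delta}{2\Gamma}\big)+1\Big)\log\frac{1+2\Gamma\bar k/\delta}{\eta}+\log\frac{\Gamma^2}{\eta(\Gamma^2-\|f^{\rm tr}\|^2)} .$$

*i) The procedure stops after at most $100L(1)$ cuts. It yields a parameter, built from these cuts alone, that satisfies (5) with $\kappa=2(d+3)$. Here $d$ belongs to the last solution and obeys (6).*

*ii) Fix $x,h$ with $q\doteq k(\cdot,x)h\ne0$, and enlarge $\mathcal U$ by $q$. Whenever the test in step 2 succeeds, do not stop. Instead, record $\langle q,g\rangle$, keep $\mathcal W_{t+1}=\mathcal W_t$, and require all later ellipsoids to lie in the cut $\{f:\langle q,f\rangle\ge\langle q,g\rangle\}$. After $T>100L(\eta)$ cuts of either kind, some value has been recorded, and the largest one, $\vartheta$, satisfies*
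$$\vartheta\le\overline f_h(x)\le\overline f_h(x;\mathcal W_T)\le\vartheta+3\eta\,\Gamma\sqrt{h^\top k(x,x)h}.$$
*Here $\overline f_h(x;\mathcal W_T)$ is the bound (1) for the noise set $\mathcal W_T$.*

The proof is given in Appendix C. By Lemma 1 below, step 1 can be carried out in the span of the cut normals, which has dimension at most $t$. For point-wise bounded noise, step 2 reads
$$|y_i-\langle\psi_i,g\rangle|+\tfrac12\|B\psi_i\|\le\Gamma_{w,i}\quad\forall i.$$
It costs $O(Nt^2)$ operations, and each cut can be taken to be a single data point.

### Illustrative example

Let $k\equiv1$, $\Gamma=1$, $|w_i|\le1$ and $y=(1-\varepsilon,-1+\varepsilon)$ with $0<\varepsilon<1$, so that $\mathcal F=[-\varepsilon,\varepsilon]$. The family of [1] can approach either endpoint. However, each of its intervals has half-width at least $\sqrt\varepsilon$ (Lemma 4).

Now take $\varphi_1=\lambda(w_1-1)$, $\varphi_2=-\lambda(w_2+1)$, $\xi_0=0$ and $\xi_1=\xi_2\to\infty$. Then $\mu_\pi=0$, and the half-width given by (2)–(3) tends to $\varepsilon+1/(2\lambda)$. For large $\lambda$, both endpoints are recovered at once.

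## IV. Discussion

*1) Optimal deterministic bounds.* The bounds in [1]–[3] are exact for one query, and Theorem 1 keeps this property. Invexity gives no convergence rate, and [1, Sec. V] reports slow convergence on dense data, where most optimal $\sigma_j$ are infinite. Theorem 2 ii) bounds the number of iterations and constraints needed for a given accuracy. A related literature on Chebyshev centers optimizes a single radius rather than all directions; see [13] for the case of two quadratic constraints.

*2) Closed-form deterministic bounds.* The bound of [6] is a member of the family in [1], so Lemma 4 limits it too. The bounds of [4], [5] treat interpolation and noise errors separately, and Lemma 4 does not apply to them. We are not aware of a guarantee of the form (5) for any of these bounds.

*3) Finite-dimensional hypothesis spaces.* Several ideas used here are classical in finite dimensions.

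- John's theorem [8] approximates a convex body in $\mathbb R^r$ by an ellipsoid within a factor $r$, with the simplex as the extremal case. Lemma 1, Proposition 1 and the product inequality behind (3) adapt this argument.
- The weights $\xi_j=2/s_j$ used in the proof give the Hessian of a weighted logarithmic barrier; cf. [11, Sec. 8.5] and [12].
- The terms of $J$ that involve $B$ form a Gaussian relative entropy, as in Gaussian margin machines for classification [10].
- The greedy procedure is a regularized form of the method of inscribed ellipsoids [9]; see [14] for recent work on its contraction constant.

Our contribution is to replace the ambient dimension, which is typically infinite here, by $d$ and $n(\cdot)$. The guarantee (5) remains purely multiplicative, holds at all test points and keeps the GP form. The splitting into a low-rank part and a small remainder, used to prove (6), is standard for effective dimensions [15].

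*4) Probabilistic bounds.* Concentration-based bounds such as [7] require a stochastic noise model. Ours are valid without one, and randomness is used below only to measure their size. For finitely many parameters, the exact membership set is known to shrink at a rate of about $1/N$ when the noise has enough mass near its bounds [16], [17]. The next section obtains this rate for one explicit GP tube in an infinite-dimensional RKHS.

## V. Application example

Consider scalar regression ($n_f=1$, $c_i=1$) with $k(x,x')=\exp(-\|x-x'\|_2^2)$ and $\mathcal W=[-\Gamma_w,\Gamma_w]^N$. Fix $f^{\rm tr}$ with $\|f^{\rm tr}\|<\Gamma$. Let the pairs $(x_i,w_i^{\rm tr})$ be independent and uniform on $\mathcal X\times[-\Gamma_w,\Gamma_w]$, where $\mathcal X\doteq[-1,1]^{n_x}$.

**Theorem 3.** *For every $p_0\in(0,1)$, there are constants $c,C>0$, independent of $N$, such that the following holds with probability at least $1-p_0$ for each sufficiently large $N$.*

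*i) Every tube of [1] for the point-wise noise bounds satisfies $\beta_\sigma\sqrt{\Sigma_\sigma(x)}\ge cN^{-1/2}$ at every $x$.*

*ii) The tube of Theorem 2 i) uses at most $C(\log N)^{n_x+1}$ data points and satisfies*
$$\sup_{x\in\mathcal X}\beta_\pi\sqrt{\Sigma_\pi(x)}\le C\,\frac{(\log N)^{4n_x+1}}{N}.$$

*iii) The optimal interval has width at least $c/N$ at every $x$.*

The proof is given in Appendix D. Statement i) holds even if $\sigma$ is tuned to the data and to the test point. By iii), the rate in ii) is optimal up to logarithmic factors.

## VI. Conclusions

Adding constraint normals to the noise precision allows one GP to approximate the optimal worst-case bound everywhere, for any closed convex noise set and with few constraints. The results are theoretical: we report no experiments, and the iteration counts assume exact solutions of the subproblems. Since the bound is valid for every parameter, an inexactly computed parameter affects only its tightness. Proposition 1 concerns the two one-sided bounds in (5). We have not determined the best factor if only the total width is compared.

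## References

[1] A. Lahr, A. Scampicchio, J. Köhler, M. N. Zeilinger, "Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function," arXiv:2603.16481, 2026.

[2] A. Lahr, J. Köhler, A. Scampicchio, M. N. Zeilinger, "Optimal kernel regression bounds under energy-bounded noise," arXiv:2505.22235, 2025.

[3] P. Scharnhorst, E. T. Maddalena, Y. Jiang, C. N. Jones, "Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach," *IEEE Trans. Autom. Control*, 2023.

[4] E. T. Maddalena, P. Scharnhorst, C. N. Jones, "Deterministic error bounds for kernel-based learning techniques under bounded noise," *Automatica*, 2021.

[5] R. Reed, L. Laurenti, M. Lahijanian, "Error bounds for Gaussian process regression under bounded support noise with applications to safety certification," arXiv:2408.09033, 2024.

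[6] K. Hashimoto, A. Saoud, M. Kishida, T. Ushio, D. V. Dimarogonas, "Learning-based symbolic abstractions for nonlinear control systems," *Automatica*, 2022.

[7] J. Teutsch, O. Molodchyk, M. Leibold, T. Faulwasser, A. Lederer, "On uniform error bounds for kernel regression under non-Gaussian noise," arXiv:2605.09757, 2026.

[8] F. John, "Extremum problems with inequalities as subsidiary conditions," *Courant Anniversary Volume*, 1948.

[9] S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh, "The method of inscribed ellipsoids," *Soviet Math. Dokl.*, 1988.

[10] K. Crammer, M. Mohri, F. Pereira, "Gaussian margin machines," *AISTATS*, 2009.

[11] S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[12] Y. T. Lee, A. Sidford, "Solving linear programs with sqrt(rank) linear system solves," arXiv:1910.08033, 2019.

[13] S. Foucart, C. Liao, "S-procedure relaxation: A case of exactness involving Chebyshev centers," arXiv:2310.09677, 2023.

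[14] L. Zhou, H. Zou, T. Liu, "A spectral proof of Khachiyan's ellipsoid conjecture," arXiv:2609.28447, 2026.

[15] D. Janz, A. Akhavan, A. B. Tsybakov, "Maximum effective dimension and information gain," arXiv:2608.24450, 2026.

[16] Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," *ICML*, 2024.

[17] H. Xu, Y. Li, "Set membership estimation for stochastic linear contextual bandits," arXiv:2606.20022, 2026.

[18] K. Fan, I. Glicksberg, A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Amer. Math. Soc.*, 1957.

[19] I. Steinwart, D. Hush, C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, 2006.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

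## Appendix

### A. Auxiliary results for Theorem 1

For a parameter $\pi$, let $G_0(f)\doteq\Gamma^2-\|f\|^2$ and $G_j(f)\doteq-\varphi_j(y-Af)$. These functions are concave, and they are nonnegative on $\mathcal F$. Write $\mu\doteq\mu_\pi=A^*\alpha$ and $z_j(u)\doteq v_j^\top Au$. Expanding around $\mu$ gives
$$G_0(\mu+u)=s_0+2z_0(u)-\|u\|^2,\qquad G_j(\mu+u)=s_j+2z_j(u)-\|Au\|_{P_j}^2 .\tag{7}$$
The definition of $\alpha$ is equivalent to $\sum_{j=0}^Mv_j=0$. Hence
$$\sum_{j=0}^MG_j(\mu+u)=S-\|u\|^2-\|Au\|_P^2,\tag{8}$$
and in particular $S\ge\sum_jG_j(f^{\rm tr})>0$.

The operator $Q=I+A^*\Pi A$ has the inverse $I-A^*(I+\Pi K)^{-1}\Pi A$. Therefore, with $q=k(\cdot,x)h$,
$$\max_{\|u\|_Q\le1}v^\top Au=\|v\|_V,\qquad\max_{\|u\|_Q\le1}\langle q,u\rangle=\sqrt{h^\top\Sigma_\pi(x)h}.\tag{9}$$

**Lemma 1.** *Let $\mathcal C\subseteq\mathcal U$ be defined by inequalities $\langle a,f\rangle\le b$, with $(a,b)$ ranging over a compact set. Suppose that some $f^\circ$ with $\|f^\circ\|<\Gamma$ satisfies all of them strictly. Then $J$ has a unique minimizer subject to $g+B\mathbb B\subseteq\mathcal C$. At this minimizer, finitely many of the inequalities can be rescaled to the form $\langle t_j,f-g\rangle\le1$, with $\|Bt_j\|=1$, such that, for some $\omega_j>0$,*
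$$\frac{2g}{\Gamma^2-\|g\|^2}+\sum_j\omega_jt_j=0,\qquad B^{-2}=\frac2{\Gamma^2}I+\sum_j\omega_jt_jt_j^*,\qquad\sum_j\omega_j=d.\tag{10}$$

*Proof.* The function $J$ is strictly convex and has compact sublevel sets. The constraints $\langle a,g+Bz\rangle\le b$, $z\in\mathbb B$, are affine in $(g,B)$ and compactly indexed. They hold strictly at $(f^\circ,\varepsilon I)$ for small $\varepsilon$. Hence a unique minimizer exists and satisfies the Karush–Kuhn–Tucker conditions for the maximum of these constraints.

The subdifferential of that maximum is the convex hull of the active gradients. There are thus finitely many active triples $(a_j,b_j,z_j)$ and multipliers $\nu_j>0$ with
$$\frac{2g}{\Gamma^2-\|g\|^2}+\sum_j\nu_ja_j=0,\qquad B^{-1}=\frac{2B}{\Gamma^2}+\frac12\sum_j\nu_j(a_jz_j^*+z_ja_j^*).$$
Strict feasibility excludes $a_j=0$. Activity then forces $z_j=Bt_j$, where $t_j\doteq a_j/\|Ba_j\|$, and $b_j-\langle a_j,g\rangle=\|Ba_j\|$. Setting $\omega_j\doteq\nu_j\|Ba_j\|$ gives the first identity.

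Let $X$ be the right-hand side of the second identity. The condition on $B$ reads $XB+BX=2B^{-1}$. Since $B\succ0$, this Lyapunov equation has the unique solution $X=B^{-2}$. Multiplying by $B^2$ and taking traces gives the third identity. ∎

**Lemma 2.** *Let $\mathcal W'\supseteq\mathcal W$ be defined by a compact family of affine inequalities, all strict at $w^{\rm tr}$. Then (4), with $\mathcal W'$ in place of $\mathcal W$, has a unique solution $(g,B)$. There are $\rho>0$ and a parameter $\pi$, whose constraints are positive multiples of members of this family, such that $\mu_\pi=g$ and:*

*a) if $\|u\|_Q\le\lambda\rho$ with $\lambda\le1$, then $\|g+u\|\le\Gamma$ and $Au\in\lambda AB\mathbb B$;*

*b) $\beta_\pi\le(d+3)\rho$;*

*c) $d$ satisfies (6).*

*Proof.* Apply Lemma 1, taking $f^\circ$ to be the projection of $f^{\rm tr}$ onto $\mathcal U$. Put $s_0\doteq\Gamma^2-\|g\|^2$ and $s_j\doteq\omega_js_0$. Scale the selected inequalities $\varphi_j(w)=2p_j^\top w-b_j\le0$ so that
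$$G_j(g+u)=s_j(1-\langle t_j,u\rangle).$$
Then $2A^*p_j=-s_jt_j$. Since $P=0$, we have $\alpha=p$, and (10) gives
$$\mu_\pi=A^*p=-\frac{s_0}2\sum_j\omega_jt_j=g.$$
So the $s_j$ are indeed the slacks of Section III, and $S=s_0(1+d)$. Choose $\xi_j\doteq2/s_j$ for all $j\ge0$, and $\rho^2\doteq s_0/2$. This gives
$$\frac{\|u\|_Q^2}{\rho^2}=\frac{2\|u\|^2}{s_0}+\Big(\frac{2\langle g,u\rangle}{s_0}\Big)^2+\sum_j\omega_j\langle t_j,u\rangle^2 .\tag{11}$$

a) Let $u'$ be the projection of $u$ onto $\mathcal U$, so that $Au=Au'$. By (10) and $s_0\le\Gamma^2$, the right-hand side of (11) is at least $\|B^{-1}u'\|^2$. Hence $u'\in\lambda B\mathbb B$. With $\theta\doteq2\langle g,u\rangle/s_0$, (11) also gives
$$\theta+\frac{\|u\|^2}{s_0}\le\theta+\frac{1-\theta^2}{2}\le1,$$
which is equivalent to $\|g+u\|\le\Gamma$.

b) By a), $G_j(g\pm u)\ge0$ for all $j\ge0$ whenever $\|u\|_Q\le\rho$. By (7) and (9), this implies $2\rho\|v_j\|_V\le s_j$, that is, $\xi_j\|v_j\|_V\le1/\rho$. Furthermore, $\sum_j\xi_js_jv_j=2\sum_jv_j=0$. Since $S=2\rho^2(1+d)$, we obtain $\gamma\le\rho(1+d)/2$ and
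$$\frac{\beta_\pi}\rho\le\frac{1+d}2+\sqrt{\frac{(1+d)^2}4+2(1+d)}\le d+3 .$$

c) The bound $d\le r$ is immediate from the definition. For the other bound, the margin gives $G_j(f^{\rm tr})=-\varphi_j(w^{\rm tr})\ge2\delta\|p_j\|_1$. By (8),
$$2\delta\sum_{j\ge1}\|p_j\|_1\le S=s_0(1+d).$$
Let $\mathcal J\doteq\{j\ge1:s_j\ge\delta\|p_j\|_1\}$ and $d'\doteq\sum_{j\in\mathcal J}\omega_j$. The remaining weights $\omega_j=s_j/s_0$ sum to at most $(1+d)/2$. Therefore $d\le2d'+1$.

Let $\mathcal S$ be a subspace of dimension $n\doteq n(\delta/(2\Gamma))$ within distance $\delta/(2\Gamma)$ of all $\psi_i$. Projecting it onto $\mathcal U$ does not increase these distances, so we may assume $\mathcal S\subseteq\mathcal U$. For $j\in\mathcal J$, the vector $t_j=-2A^*p_j/s_j$ is then within distance $1/\Gamma$ of $\mathcal S$.

Put $Z\doteq\frac{\Gamma^2}2\sum_{j\in\mathcal J}\omega_jt_jt_j^*$. By (10), $B^2\preceq\frac{\Gamma^2}2(I+Z)^{-1}$, and so
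$$d'=\sum_{j\in\mathcal J}\omega_j\|Bt_j\|^2\le\operatorname{tr}\big(Z(I+Z)^{-1}\big)\le n+\frac{d'}2 .$$
In the last step, we bound $Z(I+Z)^{-1}$ by $I$ for the trace over $\mathcal S$, and by $Z$ for the trace over its orthogonal complement. Thus $d'\le2n$ and $d\le4n+1$. ∎

### B. Proof of Theorem 1

*1) Statement i).* Let $\mu+u\in\mathcal F$, $R\doteq\|u\|_Q$ and $\tau\doteq\max_j\xi_j\|v_j\|_V$, and abbreviate $z_j=z_j(u)$. By (7), $s_j+2z_j\ge0$. By (9), $\tau R-\xi_jz_j\ge0$. Multiplying these two inequalities gives
$$2\xi_jz_j^2\le\tau R(s_j+2z_j)-\xi_js_jz_j .$$
Sum over $j=0,\dots,M$. Using $\sum_jz_j=0$ and (9), we find
$$2\sum_j\xi_jz_j^2\le R\Big(\tau S+\Big\|\sum_j\xi_js_jv_j\Big\|_V\Big)=4\gamma R .$$
By (8), $\|u\|^2+\|Au\|_P^2\le S$. Together these give $R^2\le S+2\gamma R$, that is, $R\le\beta_\pi$. Hence $\mathcal F\subseteq\{\mu+u:\|u\|_Q\le\beta_\pi\}$. The claim follows from (9) and $f^{\rm tr}\in\mathcal F$.

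*2) Statement ii).* For $\xi=0$, (8) and (9) show that
$$\overline f^{\,\varphi}_h(x)=\max\{\langle q,f\rangle:G_0(f)-\varphi(y-Af)\ge0\}.\tag{12}$$
The case $q=0$ is trivial. Otherwise, fix $\vartheta>\overline f_h(x)$ and let $\mathcal D\doteq\{f:\langle q,f\rangle\ge\vartheta\}$. The set $\{y-Af:f\in\mathcal D,\|f\|\le\Gamma\}$ is disjoint from $\mathcal W$. It is compact, because closed bounded convex subsets of $\mathcal H_k$ are weakly compact. It is therefore covered by finitely many sets $\{\varphi_j>0\}$ with $\varphi_j\in\mathcal P$.

The function $\max_{j\ge0}(-G_j)$ is then positive on $\mathcal D$. Being convex, continuous and coercive, it attains a minimum $m>0$ there. We use the convex theorem of the alternative [18]: if finitely many convex functions are nowhere simultaneously negative on a convex set, then some convex combination of them is nonnegative on that set. Applied to the functions $-G_j-m$, it gives $\lambda_j\ge0$ with $\sum_j\lambda_jG_j\le-m$ on $\mathcal D$.

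Since $G_0\le\Gamma^2$, this sum stays negative after increasing $\lambda_0$ by $m/(2\Gamma^2)$. For $\varphi\doteq\sum_{j\ge1}(\lambda_j/\lambda_0)\varphi_j\in\mathcal P$, the feasible set in (12) thus misses $\mathcal D$. Hence $\overline f^{\,\varphi}_h(x)\le\vartheta$, which together with i) proves the claim.

*3) Statement iii).* The hypothesis implies $q\ne0$. Let $G^t(f)\ge0$ be the constraint in (12) for $(1-t)\varphi+t\varphi'$. The maximizer in (12) is
$$f_t=\mu_t+\sqrt{S_t}\,\frac{Q_t^{-1}q}{\|q\|_{Q_t^{-1}}},$$
which is differentiable in $t$. It satisfies $G^t(f_t)=0$, and $\nabla G^0(f_0)=-\lambda q$ for some $\lambda>0$. Differentiating $G^t(f_t)=0$ at $t=0$ gives
$$\frac{\mathrm d}{\mathrm dt}\langle q,f_t\rangle\Big|_{t=0}=\frac{G^1(f_0)}{\lambda}.$$
This is negative, because $\langle q,f_0\rangle>\overline f^{\,\varphi'}_h(x)$ makes $f_0$ infeasible in (12) for $\varphi'$.

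*4) Statement iv).* The polar set of $\mathcal W-w^{\rm tr}$ is compact, since $w^{\rm tr}$ is an interior point. By the bipolar theorem, $\mathcal W$ is defined by the inequalities $v^\top(w-w^{\rm tr})\le1$ with $v$ in this polar set. So Lemma 2 applies with $\mathcal W'=\mathcal W$. Parts a) and b) give
$$\{\mu_\pi+u:\|u\|_Q\le\beta_\pi/(d+3)\}\subseteq\mathcal F .$$
With (9) and statement i), this proves (5). Part c) is (6). ∎

### C. Proof of Theorem 2

**Lemma 3.** *In the setting of Lemma 1, let $(g,B)$ be the minimizer. If $(g',B')$ is feasible and $J(g',B')\le J(g,B)+\frac1{100}$, then $g+\frac12B\mathbb B\subseteq g'+B'\mathbb B$.*

*Proof.* In the coordinates $f\mapsto B^{-1}(f-g)$, the second ellipsoid is $z+(I+\Delta)\mathbb B$, where
$$z\doteq B^{-1}(g'-g),\qquad I+\Delta\doteq(B^{-1}B'^2B^{-1})^{1/2}.$$
Let $e_j\doteq Bt_j$, which are unit vectors, and $E\doteq2\Gamma^{-2}B^2$. By (10), $E+\sum_j\omega_je_je_j^*=I$. Feasibility of the point $z+(I+\Delta)e_j$ gives
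$$\ell_j\doteq-\langle e_j,z\rangle-\langle e_j,\Delta e_j\rangle\ge0 .$$

We now bound the change of each term of $J$.

- The first term has Hessian at least $2\Gamma^{-2}I$. By (10), it increases by at least $-\sum_j\omega_j\langle e_j,z\rangle+\frac12\|z\|_E^2$.
- The second increases by $\frac12\operatorname{tr}\big(E(2\Delta+\Delta^2)\big)\ge\operatorname{tr}\Delta-\sum_j\omega_j\langle e_j,\Delta e_j\rangle$.
- The third increases by $-\log\det(I+\Delta)$.

Adding these estimates yields
$$\frac1{100}\ge\frac12\|z\|_E^2+\sum_j\omega_j\ell_j+\big(\operatorname{tr}\Delta-\log\det(I+\Delta)\big),$$
where all three summands are nonnegative. Since $\lambda-\log(1+\lambda)\ge\frac14\min\{\lambda^2,1\}$ for $\lambda>-1$, we obtain $\|\Delta\|_F\le0.2$.

The Cauchy–Schwarz inequality and $\sum_j\omega_je_je_j^*\preceq I$ give
$$\sum_j\omega_j|\langle e_j,z\rangle\langle e_j,\Delta e_j\rangle|\le\|z\|\,\|\Delta\|_F .$$
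Therefore
$$\|z\|^2=\|z\|_E^2-\sum_j\omega_j\langle e_j,z\rangle\big(\ell_j+\langle e_j,\Delta e_j\rangle\big)\le0.02+0.21\|z\|,$$
so $\|z\|<0.3$. Hence $z+(I+\Delta)\mathbb B\supseteq z+0.8\,\mathbb B\supseteq\frac12\mathbb B$. ∎

*1) Progress per cut.* Lemma 1 applies to every subproblem. Until a value is recorded, the projection of $f^{\rm tr}$ is strictly feasible. Afterwards, take the center $g$ of the latest successful test. For small $\varepsilon>0$, the point $g+\varepsilon q$ has norm below $\Gamma$ and satisfies all objective cuts strictly. It is also interior to $\{f\in\mathcal U:y-Af\in\mathcal W\}$. It therefore satisfies each noise cut strictly, since such a cut is a nonconstant function of $f$.

Every cut omits a point of $g+\frac12B\mathbb B$. By Lemma 3, it raises the optimal value by more than $1/100$. The initial value is $J_0\doteq J(0,\frac\Gamma{\sqrt2}I)$.

*2) A comparison ellipsoid.* Let $\varepsilon\doteq\eta\delta/(2\Gamma)$. Choose $\mathcal S\subseteq\mathcal U$ of dimension at most $n(\varepsilon)+1$ that is within distance $\varepsilon$ of all $\psi_i$ and, for statement ii), contains $q$. With $\chi\doteq\eta/(1+2\Gamma\bar k/\delta)$, let $B^\circ$ equal $\frac{\chi\Gamma}{\sqrt2}I$ on $\mathcal S$ and $\frac\Gamma{\sqrt2}I$ on its orthogonal complement. Since $\chi\bar k\le\varepsilon$ and $\chi\le\eta$,
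$$\|B^\circ\psi_i\|\le\Gamma\varepsilon\le\eta\delta,\qquad\text{and in case ii)}\quad\|B^\circ q\|\le\eta\Gamma\|q\|.\tag{13}$$
For every $f^\circ\in\mathcal U$ with $\Gamma^2-\|f^\circ\|^2\ge\eta(\Gamma^2-\|f^{\rm tr}\|^2)$,
$$J(f^\circ,B^\circ)-J_0\le\log\frac{\Gamma^2}{\Gamma^2-\|f^\circ\|^2}+\dim\mathcal S\cdot\log\frac1\chi\le L(\eta).\tag{14}$$

*3) Statement i).* Take $\eta=1$ and let $f^\circ$ be the projection of $f^{\rm tr}$. By (13), $(f^\circ,B^\circ)$ is feasible for every subproblem. By (14), there are at most $100L(1)$ cuts.

At termination, apply Lemma 2 with $\mathcal W'=\mathcal W_t$. Part a) with $\lambda=\frac12$ and the stopping test show that $g+u\in\mathcal F$ whenever $\|u\|_Q\le\rho/2$. Parts b) and c), together with Theorem 1 i), complete the proof.

*4) Statement ii).* Recorded centers lie in $\mathcal F$, and $\mathcal W\subseteq\mathcal W_T$. This gives the first two inequalities.

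For the third, set $\vartheta=-\infty$ if nothing was recorded. Suppose that some $f$ satisfies $\|f\|\le\Gamma$, $y-Af\in\mathcal W_T$ and $\langle q,f\rangle>\vartheta+3\eta\Gamma\|q\|$. Let $f^\circ$ be the projection of $(1-\eta)f+\eta f^{\rm tr}$ onto $\mathcal U$. By convexity, (14) applies to $f^\circ$, and
$$y-Af^\circ+[-\eta\delta,\eta\delta]^N\subseteq\mathcal W_T .$$
Since $\|f-f^{\rm tr}\|\le2\Gamma$, we also have $\langle q,f^\circ\rangle>\vartheta+\eta\Gamma\|q\|$. By (13), $(f^\circ,B^\circ)$ satisfies all $T$ cuts. Hence $T\le100L(\eta)$, a contradiction.

As $\|q\|^2=h^\top k(x,x)h$, the third inequality follows. Taking $f=f^{\rm tr}$ rules out $\vartheta=-\infty$. ∎

### D. Application example: Proof of Theorem 3

**Lemma 4.** *Let $n_f=1$, $c_i=1$, $k(x,x)\equiv1$ and $\mathcal W=[-\Gamma_w,\Gamma_w]^N$. For the point-wise constraints $w_i^2\le\Gamma_w^2$, every $\sigma$ and every $x$,*
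$$\beta_\sigma^2\Sigma_\sigma(x)\ge\rho_0^2\doteq\min\Big\{\Gamma^2-\|f^{\rm tr}\|^2,\ \min_i\big(\Gamma_w^2-(w_i^{\rm tr})^2\big)\Big\}.$$

*Proof.* Let $u\doteq\rho_0k(\cdot,x)$, so that $\|u\|=u(x)=\rho_0$ and $|u(x_i)|\le\rho_0$. By (8),
$$\|u\|_Q^2=\|u\|^2+\sum_i\sigma_i^{-2}u(x_i)^2\le\sum_jG_j(f^{\rm tr})\le S=\beta_\sigma^2 .$$
Now (9) gives $\beta_\sigma\sqrt{\Sigma_\sigma(x)}\ge u(x)$. ∎

Below, $C$ denotes constants independent of $N$, and $N$ is sufficiently large.

*1) Statements i) and iii).* By a union bound, $\delta\doteq p_0\Gamma_w/(2N)$ is a margin with probability at least $1-p_0/2$. On this event, $\rho_0^2\ge\delta\Gamma_w$, and Lemma 4 gives i). Moreover, $f^{\rm tr}\pm\delta k(\cdot,x)\in\mathcal F$, which gives iii).

*2) Approximate dimension.* The functions $e^{-\|x\|_2^2}\sqrt{2^{|\nu|}/\nu!}\,x^\nu$, with multi-indices $\nu$, form an orthonormal basis of $\mathcal H_k$ [19]. Let $m\doteq\lceil\log N\rceil$, and let $\mathcal S$ be spanned by those with $|\nu|<m$. Then $\dim\mathcal S\le m^{n_x}$ and, for $x\in\mathcal X$,
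$$\operatorname{dist}(k(\cdot,x),\mathcal S)^2=e^{-2\|x\|_2^2}\sum_{l\ge m}\frac{(2\|x\|_2^2)^l}{l!}\le\frac{(2n_x)^m}{m!}\le N^{-4}.$$
Thus $n(\delta/(2\Gamma))\le m^{n_x}$. Theorem 2 i) then gives at most $Cm^{n_x+1}$ cuts and $\kappa\le Cm^{n_x}$.

*3) Size of the consistent set.* Let $f\in\mathcal F$, and let $u$ be the projection of $f-f^{\rm tr}$ onto $\mathcal S$. On $\mathcal X$, we have $|u|\le2\Gamma$ and $|f-f^{\rm tr}-u|\le\varepsilon_N\doteq2\Gamma N^{-2}$. Since $f$ is consistent, no sample $(x_i,w_i^{\rm tr})$ lies in either of the sets
$$\mathcal R_\pm\doteq\{(x,w):\pm(u(x)-w)>\Gamma_w+\varepsilon_N\}.$$

These are positivity sets of functions from a fixed vector space of dimension at most $D\doteq m^{n_x}+2$. The class of all such sets therefore has VC dimension at most $D$. We use the $\epsilon$-net theorem [20]: for $N\ge\max\{D,8/\epsilon\}$, the probability that some set of the class has measure above $\epsilon$ and contains no sample is at most $2(2eN/D)^D2^{-\epsilon N/2}$.

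Hence, with probability at least $1-p_0/2$ and simultaneously for all $f\in\mathcal F$,
$$\mathbb E_x\min\Big\{1,\frac{(|u(x)|-\varepsilon_N)_+}{2\Gamma_w}\Big\}=\mathbb P(\mathcal R_+\cup\mathcal R_-)\le\frac{Cm^{n_x+1}}N,$$
where $x$ is uniform on $\mathcal X$. As $|u|\le2\Gamma$, it follows that $\mathbb E_x|u|\le Cm^{n_x+1}/N$.

Write $u=e^{-\|x\|_2^2}\phi$, where $\phi$ is a polynomial of degree below $m$. Expand $\phi$ in orthonormal tensor-product Legendre polynomials. The Cauchy–Schwarz inequality and $\sum_{l<m}(2l+1)=m^2$ give
$$\sup_{\mathcal X}\phi^2\le m^{2n_x}\,\mathbb E_x\phi^2\le m^{2n_x}\sup_{\mathcal X}|\phi|\cdot\mathbb E_x|\phi| .$$
Consequently, $\sup_{\mathcal X}|u|\le e^{n_x}m^{2n_x}\mathbb E_x|u|$, and
$$\sup_{f\in\mathcal F}\ \sup_{x\in\mathcal X}|f(x)-f^{\rm tr}(x)|\le\frac{Cm^{3n_x+1}}N .$$

*4) Statement ii).* Add the lower bounds in (5) for $h=1$ and $h=-1$. For all $x\in\mathcal X$, this gives
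$$2\beta_\pi\sqrt{\Sigma_\pi(x)}\le\kappa\big(\overline f_1(x)+\overline f_{-1}(x)\big)\le\frac{Cm^{4n_x+1}}N .$$
The two events used above hold jointly with probability at least $1-p_0$. ∎
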